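# A short proof of strong convergence of a relaxed extragradient method for a system of variational inequalities, fixed point and equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Kumam's strong convergence theorem for a relaxed extragradient method in a real Hilbert space. The method approximates a common solution, assumed to exist, of a fixed point problem for a nonexpansive mapping, a monotone equilibrium problem, and a system of variational inequalities for two inverse-strongly monotone mappings. After two elementary lemmas, the proof consists of one estimate and one weak compactness argument. It needs neither boundedness nor asymptotic regularity of the iterates as a preliminary step, and it avoids the sequence lemmas of Suzuki and Maingé. The hypotheses are Kumam's, except that the starting point is arbitrary and the condition $\sum|r_{n+1}-r_n|<\infty$ is omitted.

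*MSC (2020):* Primary 47J25; Secondary 47H05, 47H09, 47J20.

*Keywords:* Halpern iteration, equilibrium problem, system of variational inequalities, nonexpansive mapping.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. We write $F(S)$ for the fixed point set of a mapping $S$, and call $S$ *nonexpansive* if it is $1$-Lipschitz. The *equilibrium problem* for $f:C\times C\to\mathbb R$ asks for a point of
$$EP(f)=\{x\in C: f(x,y)\ge0\text{ for all }y\in C\}.$$

For $\alpha>0$, a mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in C).$$
Given inverse-strongly monotone mappings $A,B$ and numbers $\lambda,\mu>0$, Ceng, Wang and Yao [4] studied the following system for $(x^*,y^*)\in C\times C$:
$$
\begin{cases}
\langle\lambda Ay^*+x^*-y^*,\,x-x^*\rangle\ge0,\\
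\langle\mu Bx^*+y^*-x^*,\,x-y^*\rangle\ge0,
\end{cases}
\qquad\text{for all }x\in C.\tag{1.1}
$$
They expressed it as a fixed point problem by setting
$$G=P_C(I-\lambda A)P_C(I-\mu B),\qquad \Omega=F(G),$$
and approximated a point of $F(S)\cap\Omega$, for nonexpansive $S:C\to C$, by the Halpern-type iteration
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSGx_n.\tag{1.2}$$

Kumam [8, Theorem 3.1] added an equilibrium step to (1.2), obtaining the scheme (3.1) below. His proof first bounds the iterates and derives $x_{n+1}-x_n\to0$ from Suzuki's lemma [13]. It then shows that the residuals of the successive steps vanish, identifies the weak cluster points, and applies a lemma on real sequences.

Shorter routes to theorems of this kind are known. Saejung and Wongchan [12] gave a short proof for (1.2). That iteration involves only the single nonexpansive mapping $SG$, so convergence theorems such as Suzuki's [14] become available. The equilibrium step, however, varies with $n$. For varying mappings there is the general theorem of Aoyama, Kimura and Kohsaka [1, Theorem 4.1]. Its proof bounds the iterates and then treats separately the cases in which the distance to the expected limit does and does not converge, using Maingé's lemma [9]. It already requires no condition on differences of resolvent parameters [1, Theorem 5.2]. Chuang, Lin and Takahashi [5] studied a closely related iteration for equilibrium and fixed point problems.

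Our purpose is to prove Kumam's theorem without any of this machinery. Let $z$ be the common solution nearest to $u$. We expand $\|x_{n+1}-z\|^2$ and collect the negative terms in a single quantity $E_n$. If $E_n$ were too small infinitely often, the corresponding iterates would be approximate solutions lying in a ball about $u$ of radius less than $\|u-z\|$. A weak cluster point would then contradict the choice of $z$. Thus one inequality supplies boundedness, vanishing residuals and the contradiction, at the only indices where they are needed.

The ingredients have precedents. Lemma 2.1 is Minty's argument [10], in the form used for bifunctions [2]. Lemma 2.2 is a standard composition argument in the spirit of Bruck and Reich [3], and we claim no novelty for the reduction to $SG$; compare [12]. Squared distances to $u$ replace inner products in work on Halpern's iteration in CAT(0) spaces, such as [11]. Comparing the residual with $\alpha_n$ is a device we recall from work of Y. Yao and coauthors on split feasibility problems; see [6] for a recent use. Our contribution is the arrangement of these ideas into the proof in Section 3.

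## 2. Preliminaries

We use the following basic facts about $H$. Bounded sequences have weakly convergent subsequences. Closed convex sets are weakly closed, and hence convex lower semicontinuous functions on them are weakly lower semicontinuous. For $x\in H$ and $p\in C$,
$$p=P_Cx\iff\langle p-x,y-p\rangle\ge0\quad\text{for all }y\in C.\tag{2.1}$$
Adding two instances of (2.1) gives
$$\|P_Cx-P_Cy\|^2\le\|x-y\|^2-\|(x-y)-(P_Cx-P_Cy)\|^2.\tag{2.2}$$
If $m=\sum_i t_ip_i$ is a finite convex combination and $z\in H$, then
$$\|m-z\|^2=\sum_i t_i\|p_i-z\|^2-\sum_i t_i\|p_i-m\|^2.\tag{2.3}$$
To see this, expand $\|(p_i-m)+(m-z)\|^2$ and use $\sum_i t_i(p_i-m)=0$.

The usual assumptions on a bifunction $f:C\times C\to\mathbb R$ are that, for all $x,y,w\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tw+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

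**Lemma 2.1.** *Let $f$ satisfy (A1)–(A4). Then $EP(f)$ is closed and convex. Moreover, suppose that a bounded sequence $\{q_n\}\subset C$ converges weakly to $p$, that $\|e_n\|\to0$, and that*
$$f(q_n,y)\ge\langle e_n,y-q_n\rangle\qquad\text{for all }n\text{ and all }y\in C.$$
*Then $p\in EP(f)$.*

**Proof.** The set $M=\{p\in C:f(y,p)\le0\text{ for all }y\in C\}$ is closed and convex by (A4), and contains $EP(f)$ by (A2). Conversely, let $p\in M$, $y\in C$ and $y_t=ty+(1-t)p$ with $0<t<1$. Then
$$0=f(y_t,y_t)\le tf(y_t,y)+(1-t)f(y_t,p)\le tf(y_t,y).$$
Dividing by $t$ and using (A3) gives $f(p,y)\ge0$. Hence $EP(f)=M$.

The weak limit $p$ in the second assertion lies in $C$. By (A4) and (A2),
$$f(y,p)\le\liminf_n f(y,q_n)\le\lim_n\langle e_n,q_n-y\rangle=0\qquad(y\in C),$$
so $p\in M$. $\square$

Say that a mapping $R$ has *property (E)* if it is nonexpansive and the equality $\|Rx-Ry\|=\|x-y\|$ implies $Rx-Ry=x-y$.

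**Lemma 2.2.**

(a) *Let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse-strongly monotone, $0<\lambda<2\alpha$ and $0<\mu<2\beta$. Then $I-\lambda A$, $I-\mu B$ and $G$ have property (E).*

(b) *If $R:C\to C$ has property (E), $S:C\to C$ is nonexpansive and $F(S)\cap F(R)\ne\emptyset$, then $F(SR)=F(S)\cap F(R)$.*

**Proof.** (a) Expanding the square gives
$$\|(x-y)-\lambda(Ax-Ay)\|^2\le\|x-y\|^2-\lambda(2\alpha-\lambda)\|Ax-Ay\|^2.$$
So $I-\lambda A$ has (E), and likewise $I-\mu B$. By (2.2), $P_C$ has (E). The property passes to compositions, because a composition of nonexpansive mappings preserves a distance only if each factor does.

(b) Let $p\in F(SR)$ and $q\in F(S)\cap F(R)$. Then
$$\|p-q\|=\|SRp-SRq\|\le\|Rp-Rq\|\le\|p-q\|.$$
By (E), $Rp-q=p-q$. Thus $Rp=p$ and $Sp=SRp=p$. The reverse inclusion is clear. $\square$

## 3. Main results

The following statement contains [8, Theorem 3.1], which assumes in addition that $x_1=u$ and $\sum_n|r_{n+1}-r_n|<\infty$.

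**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $f:C\times C\to\mathbb R$ satisfy (A1)–(A4), let $S:C\to C$ be nonexpansive, and let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse-strongly monotone. Fix $\lambda\in(0,2\alpha)$ and $\mu\in(0,2\beta)$, and assume that*
$$\Gamma:=F(S)\cap\Omega\cap EP(f)\ne\emptyset.$$
*Let $u,x_1\in H$, and let $x_n\in H$ and $u_n,y_n\in C$ satisfy, for $n\ge1$,*
$$
\begin{cases}
f(u_n,y)+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\[1mm]
y_n=P_C(u_n-\mu Bu_n),\\[1mm]
x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSP_C(y_n-\lambda Ay_n),
\end{cases}\tag{3.1}
$$
*where $\alpha_n,\beta_n,\gamma_n\in[0,1]$, $r_n>0$, and*

- (i) $\alpha_n+\beta_n+\gamma_n=1$;
- (ii) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;
- (iii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;
- (iv) $\liminf_n r_n>0$.

*Then $x_n\to z=P_\Gamma u$ in norm, and $(z,P_C(z-\mu Bz))$ solves (1.1).*

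The first line of (3.1) always has a unique solution $u_n$ [2, 7], so the recursion can be carried out. The proof does not use this fact.

**Proof.** Put $W=SG$, so that $x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nWu_n$. By Lemma 2.2, $W$ is nonexpansive and $F(W)=F(S)\cap\Omega$. The bifunction
$$g(x,y)=\langle x-Wx,y-x\rangle$$
satisfies (A1)–(A4): it vanishes on the diagonal, is continuous, is affine in $y$, and satisfies
$$g(x,y)+g(y,x)=\langle Wx-Wy,x-y\rangle-\|x-y\|^2\le0.$$
Taking $y=Wx$ shows that $EP(g)=F(W)$. Hence $\Gamma=EP(f)\cap EP(g)$, which is closed and convex by Lemma 2.1. Set
$$z=P_\Gamma u,\qquad d=\|u-z\|,\qquad a_n=\|x_n-z\|^2.$$

*The estimate.* Since $f(u_n,z)\le-f(z,u_n)\le0$, the choice $y=z$ in (3.1) gives $\langle z-u_n,u_n-x_n\rangle\ge0$. Therefore
$$\|Wu_n-z\|^2\le\|u_n-z\|^2\le a_n-\|u_n-x_n\|^2.$$
Applying (2.3) to the convex combination $x_{n+1}$, we obtain
$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_nd^2-E_n,\tag{3.2}$$
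where
$$E_n=\alpha_n\|u-x_{n+1}\|^2+\beta_n\|x_n-x_{n+1}\|^2+\gamma_n\|Wu_n-x_{n+1}\|^2+\gamma_n\|u_n-x_n\|^2.$$

*The compactness argument.* Fix $\varepsilon>0$. We claim that
$$E_n\ge\alpha_n(d^2-\varepsilon)\quad\text{for all large }n.\tag{3.3}$$
Suppose instead that $0\le E_n<\alpha_n(d^2-\varepsilon)$ for all $n$ in an infinite set $J$. For these $n$ we have $\alpha_n>0$, so the first term of $E_n$ gives
$$\|u-x_{n+1}\|^2<d^2-\varepsilon.$$
After passing to an infinite subset of $J$, we may assume that $x_{n+1}\rightharpoonup p$ along $J$. Then $\|u-p\|^2\le d^2-\varepsilon$.

By (i)–(iv), $E_n\to0$ along $J$, while $\beta_n,\gamma_n,r_n$ are eventually bounded away from zero. The other three terms of $E_n$ therefore show that, in norm along $J$,
$$x_n-x_{n+1}\to0,\qquad Wu_n-x_{n+1}\to0,\qquad u_n-x_n\to0,\qquad\frac{u_n-x_n}{r_n}\to0.\tag{3.4}$$
In particular, $\{u_n\}_{n\in J}$ is bounded, $u_n\rightharpoonup p$ and $u_n-Wu_n\to0$ along $J$. Apply Lemma 2.1 to this sequence twice: for $f$ with $e_n=(x_n-u_n)/r_n$, and for $g$ with $e_n=u_n-Wu_n$. It yields $p\in\Gamma$. This is impossible, since $\|u-p\|<d=\operatorname{dist}(u,\Gamma)$. Thus (3.3) holds.

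*Conclusion.* By (3.2) and (3.3), there is $N$ such that $a_{n+1}-\varepsilon\le(1-\alpha_n)(a_n-\varepsilon)$ for $n\ge N$. Hence
$$a_{n+1}-\varepsilon\le(a_N-\varepsilon)\prod_{k=N}^n(1-\alpha_k).$$
The product tends to $0$ because $\sum_k\alpha_k=\infty$. So $\limsup_n a_n\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to z$.

Finally, let $y^*=P_C(z-\mu Bz)$. Since $Gz=z$, we have $z=P_C(y^*-\lambda Ay^*)$. By (2.1), these two equations are the inequalities (1.1) for $(z,y^*)$. $\square$

**Remark 3.2.** Conditions (iii) and (iv) served only to deduce (3.4) from $E_n\le\alpha_nd^2$. They may therefore be replaced by
$$\beta_n,\gamma_n>0\ \text{ for large }n,\qquad \frac{\alpha_n}{\min\{\beta_n,\gamma_n,\gamma_nr_n^2\}}\to0.$$
This allows, for example, $\alpha_n=(n+3)^{-1}$ and $\beta_n=r_n=(n+3)^{-1/3}$.

**Corollary 3.3** (Ceng, Wang and Yao [4]). *Let $A,B,S,\lambda,\mu$ be as in Theorem 3.1, with $F(S)\cap\Omega\ne\emptyset$, and let $\alpha_n,\beta_n,\gamma_n\in[0,1]$ satisfy (i)–(iii). Then the sequence (1.2) with $x_1=u\in C$ converges in norm to $P_{F(S)\cap\Omega}u$.*

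**Proof.** Every $x_n$ lies in $C$, so (3.1) holds with $f=0$, $r_n=1$ and $u_n=x_n$. $\square$

## 4. Applications

We treat the two kinds of application considered in [8]. In this section $f$ satisfies (A1)–(A4), the sequences $\alpha_n,\beta_n,\gamma_n,r_n$ are as in Theorem 3.1, the points $u,x_1\in H$ are arbitrary, and $u_n$ is determined from $x_n$ by the first line of (3.1).

For $0\le k<1$, a mapping $T:C\to C$ is *$k$-strictly pseudocontractive* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\qquad(x,y\in C).$$
Expanding the left side shows that $I-T$ is then $\frac{1-k}{2}$-inverse-strongly monotone.

**Theorem 4.1.** *Let $S:C\to C$ be nonexpansive, and let $T,V:C\to C$ be $k$- and $l$-strictly pseudocontractive. Suppose that $0<\lambda<1-k$, $0<\mu<1-l$ and*
$$D=F(S)\cap F(T)\cap F(V)\cap EP(f)\ne\emptyset.$$
*If*
$$y_n=(1-\mu)u_n+\mu Vu_n,\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nS\big((1-\lambda)y_n+\lambda Ty_n\big),$$
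*then $x_n\to P_Du$ in norm.*

**Proof.** Take $A=I-T$ and $B=I-V$. The mappings $I-\lambda A$ and $I-\mu B$ send $C$ into $C$, so $G=(I-\lambda A)(I-\mu B)$. Their fixed point sets are $F(T)$ and $F(V)$. Lemma 2.2 gives $\Omega=F(T)\cap F(V)$, and Theorem 3.1 applies. $\square$

For a maximal monotone operator $M:H\to2^H$ and $s>0$, the resolvent $J_s=(I+sM)^{-1}$ is a nonexpansive mapping defined on all of $H$ [10], and $F(J_s)=M^{-1}(0)$.

**Theorem 4.2.** *Let $C=H$, let $A:H\to H$ be $\alpha$-inverse-strongly monotone, and let $M$ be maximal monotone. Suppose that $0<\lambda<2\alpha$, $s>0$ and*
$$D=A^{-1}(0)\cap M^{-1}(0)\cap EP(f)\ne\emptyset.$$
*If*
$$y_n=u_n-\lambda Au_n,\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nJ_s(y_n-\lambda Ay_n),$$
*then $x_n\to P_Du$ in norm.*

**Proof.** Take $S=J_s$, $B=A$ and $\mu=\lambda$. Then $G=(I-\lambda A)^2$, so $\Omega=A^{-1}(0)$ by Lemma 2.2. Theorem 3.1 applies. $\square$
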